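# The Linear Error Barrier Is Real for Differentially Private Graph Distances under a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to every edge weight releases all pairwise distances of an $n$-vertex graph with differential privacy (DP) and error $\tilde O(n)$. Shortcuts break this linear barrier. They give error $\tilde O(n^{1/2})$ (Fan, Li and Li, 2022; Chen et al., 2023), and the best bound is now $\tilde O(n^{1/3})$. We ask whether the barrier can also be broken when shortcuts are not available.

We prove that it cannot. Give each edge a public toll, and allow only routes whose total toll fits one public budget. Every $(\epsilon,\delta)$-DP algorithm for these distances has worst-case error $n^{1-o(1)}/\epsilon$, even with $\delta=\epsilon n^{-o(1)}$ and unlimited running time. Edge noise is therefore optimal up to a factor $n^{o(1)}$. Lower bounds that keep the routes fixed, as the known ones do, cannot exceed $\tilde O(n^{1/2})$. Our proof rests on a general theorem: $n^2$ queries of sensitivity one, each reading only $n$ private numbers, can require error $n^{1-o(1)}/\epsilon$. This is the square of the error needed for linear queries.

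We also show that $\tilde O(k)$ is the nearly optimal error under a budget on graphs with feedback vertex set number $k$. Finally, under pure DP the linear barrier holds for a single ordinary distance if the weights change over time.

## 1 Introduction

The simplest way to analyze a database with differential privacy (Dwork et al., 2006) is to perturb each entry and compute on the result. If a statistic involves $n$ entries, the errors can add up to about $n$. For a sum they largely cancel, leaving about $n^{1/2}$. For the value of an optimization problem they need not cancel, because the optimizer seeks out favorable noise. This paper studies when the resulting linear error is unavoidable.

**Weight private graphs with a budget.** In the model of Sealfon (2016), a road network is public and its edge weights, such as travel times, are private. Routes often have to respect a second quantity that is not secret, such as fees or battery use. We call this quantity the *toll*, and we ask for the lightest route within a given toll budget. This is the classical restricted shortest path problem (Hassin, 1992). The private data, the neighboring relation and the sensitivity of each answer are the same as for ordinary distances.

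### 1.1 Open Problem, and Previous Results

For fixed privacy parameters, Sealfon (2016) obtained error $O(n\log n)$ for all pairwise distances and asked whether sublinear error is possible. Fan, Li and Li (2022) and Chen et al. (2023) achieved $\tilde O(n^{1/2})$ by adding shortcuts between sampled vertices. Fan, Liu and Zou (2026) reached $n^{1/3+o(1)}$ for single-edge changes. Tofighi Mohammadi and Ebrahimi (2026) proved $\tilde O(n^{1/3})$ in Sealfon's model, and $\tilde O(n^{1/2})$ under pure DP. The best lower bound is $\tilde\Omega(n^{1/4})$ (Bodwin et al., 2024).

Fan, Li and Li (2022, Section 3.1) explain the linear barrier informally, without reference to graphs: there are $n^2$ noisy values and $n^2$ queries, and each query involves $n$ of the values. Their algorithm avoids this abstract problem by using the fact that a segment of a shortest path is again a shortest path. The later algorithms use the same fact, and it fails under a budget.

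This suggests a question. Could a better mechanism solve the abstract problem with sublinear error, or is the barrier real? The known lower bounds for distances cannot decide this. They fix the routes, which makes the distances linear, and $n^2$ fixed routes can always be measured with error $\tilde O(n^{1/2})$.

### 1.2 Our Results and Techniques

Throughout, $C$ is a sufficiently large absolute constant, and
$$\zeta(n)=\exp\big(C\sqrt{\log n}\,\log\log n\big)=n^{o(1)}.$$
Our lower bounds for approximate DP hold for all $0<\epsilon\le1$ and $\delta\le\epsilon/\zeta(n)$.

**The barrier for local queries.** There are at most $n^2$ queries of sensitivity one, each reading at most $n$ out of $n^2$ private numbers, that require error $n/(\epsilon\zeta(n))$ (Theorem 3.6).

We place random bits at the leaves of a tree of degree $\lambda$. Every inner node stores short parity sketches of its children, superposed by a Hadamard matrix, and every query reads one root-to-leaf path. To change a sketch entry by one unit, about $\sqrt\lambda$ bits of the parent must flip. Each level therefore lets us multiply the query by $\sqrt\lambda$ without raising its sensitivity. On the other hand, the superposition is orthogonal, so privacy passes from parent to children with only a polylogarithmic loss on average. Over all levels we gain a factor $n^{1/2-o(1)}$ over the classical reconstruction bound.

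**The barrier for general graphs with a budget.** There is a simple undirected $n$-vertex graph, with public tolls and a single budget, on which all pairwise distances require error $n/(\epsilon\zeta(n))$ (Theorem 4.2). Fan, Liu and Zou (2026) ask how much extra error is caused by routes that depend on the private weights. Under a budget, this dependence squares the error.

**Graph with small feedback vertex set number.** The $\tilde O(k)$ bound of Fan, Li and Li (2022) remains valid under a budget, and there its exponent is optimal (Theorem 5.2).

**Graph with changing weights.** Under pure DP, the continual release of one ordinary distance, with no budget, requires error $n/(\epsilon\zeta(n))$ (Theorem 6.1).

### 1.3 More Related Work

- **Approximate privacy.** The standard lower bounds use reconstruction (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008), discrepancy (Muthukrishnan and Nikolov, 2012) or fingerprinting (Bun et al., 2014). Kasiviswanathan et al. (2013) attack nonlinear statistics by making them linear. For polynomially many queries that each read $n$ numbers, we know of no earlier lower bound with exponent above $1/2$. The last step of our attack is the Fourier decoding of Dwork and Yekhanin.

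- **Pure privacy.** Packing arguments (Hardt and Talwar, 2010; De, 2012) can use isolated codewords as hard inputs. We do so in Section 6. For $\delta>0$ this fails, since an isolated codeword can be released exactly (Dwork and Lei, 2009).

- **Coding theory.** Our use of unique neighbors comes from expander codes (Sipser and Spielman, 1996). Protecting sparse parity checks by further checks, and decoding from the top down, comes from Spielman (1996). The new ingredients are the superposition and the continuous motion between codewords.

## 2 Background

We write $[s]_a^b$ for $s$ clipped to the interval $[a,b]$, and $x^{\oplus b}$ for the bit string $x$ with bit $b$ flipped.

### 2.1 Differential Privacy (DP)

**Definition 2.1 (Neighboring).** Two nonnegative vectors $w,w'$ are neighboring if $\|w-w'\|_1\le1$.

**Definition 2.2 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all neighboring $w,w'$ and all events $O$,
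$$\Pr[\mathcal A(w)\in O]\le e^\epsilon\Pr[\mathcal A(w')\in O]+\delta. \tag{2.1}$$

By group privacy, if $\|w-w'\|_1\le t$ for an integer $t$, then (2.1) holds with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$. An algorithm *has error $\alpha$* if, on every input, all of its answers are within $\alpha$ of the truth with probability at least $2/3$.

**Definition 2.3 (Stability).** An algorithm on $\{0,1\}^m$ is $\eta$-stable if flipping one input bit changes its output distribution by at most $\eta$ in total variation (TV).

### 2.2 Basic Probability Facts

For distributions on a finite set, let $\mathsf h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. We use the standard facts that $\mathsf h^2$ is jointly convex, $\mathsf h^2\le2\,\mathrm{TV}$, and $\mathrm{TV}\le\mathsf h$. We also use Hoeffding's inequality: a sum of independent variables with ranges of lengths $l_i$ deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/\sum_i l_i^2)$.

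**Lemma 2.1.** *Let $f:\{0,1\}^m\to\mathbb Z^k$ and $J\ge36/\eta^2$. Suppose that $\mathcal A$ takes $x^1,\dots,x^J$ and estimates $f(x^1),\dots,f(x^J)$ with error $\alpha$. Suppose also that $\mathcal A$ satisfies (2.1) with parameters $(1,\eta/2)$ whenever two inputs differ in at most one bit of each $x^j$. Then some $\eta$-stable algorithm estimates $f$ with error $\alpha+1$.*

*Proof.* Clip and round the outputs, so that they lie in a finite set and the error is at most $\alpha+1$. The algorithms for $f$ with this output set and this error form a compact convex set, and TV is convex. By the minimax theorem, it suffices to fix a distribution $\pi$ on pairs $(x^+,x^-)$ differing in one bit, and to find such an algorithm with expected TV at most $\eta$ under $\pi$.

On input $x$, put $x$ in a uniformly random slot $j$. Fill each other slot with a random member of an independent pair drawn from $\pi$. Run $\mathcal A$ and return the answers for slot $j$.

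To analyze this, fix $J$ pairs. For $\sigma\in\{\pm1\}^J$, let $\nu_\sigma$ be the output distribution of $\mathcal A$ when $\sigma$ picks the members. By convexity it suffices to bound $\frac1J\sum_j\|\mathbb E_\sigma\sigma_j\nu_\sigma\|_1$.

Let $\nu'_\sigma=\min(\nu_\sigma,e\nu_{\mathbf 1})$ pointwise. By (2.1), $\|\nu_\sigma-\nu'_\sigma\|_1\le\eta/2$. For each output $o$, the Cauchy–Schwarz and Bessel inequalities give
$$\sum_j|\mathbb E_\sigma\sigma_j\nu'_\sigma(o)|\le\sqrt J\,e\,\nu_{\mathbf 1}(o).$$
Summing over $o$ gives the bound $e/\sqrt J+\eta/2\le\eta$. ∎

## 3 Private Release of Local Queries

**Definition 3.1 (Local query).** A function $f:\mathbb R^m\to\mathbb R$ is $n$-local if it depends on at most $n$ coordinates and $|f(x)-f(x')|\le\|x-x'\|_1$ for all $x,x'$.

Laplace noise on the coordinates answers any family of $n$-local queries with error $O(n\log m/\epsilon)$.

### 3.1 Challenges and the New Construction

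A hard distribution must meet two opposing demands. First, the value of a local query must vary by almost $n$. The bits it reads must then be highly redundant, as in a code. Second, typical inputs with different values must be linked by single bit flips through other typical inputs, since otherwise approximate DP does not constrain them. We meet both demands by letting a few bits at each node be *in transit* between $0$ and $1$.

Let $L$ be a sufficiently large integer, and let $Q$ be the power of $4$ with $L^3\le Q<4L^3$. Set
$$\lambda=4^L,\qquad r=\lambda^L,\qquad R=4Q^2r,\qquad B=Q^3\lambda R,\qquad \eta=Q^{-9L}.$$
We call a probability *negligible* if it is $e^{-\Omega(Q)}$. Since $\log B=O(L^2)$, a union of $B^{O(1)}$ negligible events is negligible.

Take the complete $\lambda$-ary tree of depth $L$, which has $r$ leaves. The database stores a *block* of $B$ bits at each node, so it has $m\le2rB$ bits. The coordinates of a block are the triples $(j,a,k)\in[R]\times[\lambda]\times[Q^3]$. Those with first entry $j$ form *row $j$*. We partition the block into $r$ *groups* of $4Q^2$ rows each.

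We also use $Q$ hash tables with $Qr$ *buckets* each. Every coordinate $b$ is placed in one bucket of each table, and $\mathcal N(b)$ is the set of its $Q$ buckets. A *selection* $P$ consists of one coordinate from each group. It is *good* if
$$\sum_{b'\in P\setminus\{b\}}|\mathcal N(b)\cap\mathcal N(b')|\le Q/8\qquad\text{for every coordinate }b.$$

**Lemma 3.1 (Hashing).** *The coordinates can be placed so that both of the following hold.*

1. *For every set $T$ of at most $3r$ coordinates, at least $Q|T|/2$ buckets contain exactly one element of $T$.*
2. *A uniformly random selection is good except with negligible probability.*

*Proof.* Place the coordinates independently and uniformly. Fix a nonempty $T$ and reveal its $Q|T|$ placements in order. Each hits a bucket already used by $T$ with probability at most $3/Q$. The probability of at least $Q|T|/4$ such repeats is at most $(12e/Q)^{Q|T|/4}\le e^{-Q|T|}$. Each repeat spoils at most two placements. A union bound over at most $B^{|T|}$ sets of each size proves the first property with probability $1-o(1)$.

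For fixed $P$ and $b$, the sum in the definition of goodness is binomial with mean at most $1$. It reaches $Q/8$ with probability at most $1/(Q/8)!\le e^{-Q}$. By Markov's inequality, with probability at least $1/2$ the fraction of bad selections is at most $2Be^{-Q}$. ∎

Fix such a placement. List the $r$ groups and the $Q^2r$ buckets, padded with empty sets, as the *cells* $C_1,\dots,C_R$. We identify a group with its index in this list.

**Definition 3.2 (Blur and sketch).** A blur of $y\in\{0,1\}^B$ consists of a selection $P$ and a *phase* $t_g\in[0,1/2]$ for each group $g$. It defines a vector $\theta\in[0,1]^B$ by $\theta_b=|y_b-t_g|$ if $b$ is the selected coordinate of group $g$, and $\theta_b=y_b$ otherwise. The sketch of the blur is the vector $u\in[0,1]^R$ with
$$u_j=\operatorname{dist}\Big(\sum_{b\in C_j}\theta_b,\ 2\mathbb Z\Big).$$

When all phases vanish, $u_j$ is the parity of cell $j$. Let $H$ be the $L$-th tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $H^\top H=\lambda I$, and every row of $H$ sums to $\sqrt\lambda$.

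> **Algorithm 1: Sampling the hard database.**
>
> Fill the leaf blocks with independent uniform bits. For $d=L-1,\dots,0$ and each node of depth $d$:
>
> 1) Blur the block of each child $c\in[\lambda]$, using a fresh uniform selection and independent uniform phases. Let $u^c$ be its sketch.
>
> 2) Compute $z_{j,a}=\frac1{Q\sqrt\lambda}\sum_cH_{ac}u^c_j$ for $j\in[R]$ and $a\in[\lambda]$.
>
> 3) Independently set each bit $(j,a,k)$ of the node to $1$ with probability $\frac12+[z_{j,a}]_{-1/4}^{1/4}$.
>
> **Output:** the blocks of all nodes. The blurs are discarded.

**Comments.** Flipping a bit of a child changes the law of the parent drastically. However, a selected bit with phase $1/2$ can flip without affecting the parent at all. We will compare two neighboring children by moving a phase to $1/2$ and back.

### 3.2 Privacy Analysis

We show that a stable algorithm hides the leaves, even though the rest of its input is computed from them.

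**Lemma 3.2.** *Run an $\eta$-stable algorithm $\mathcal M$ on the output of Algorithm 1, and let it guess all the leaf bits. The expected fraction of correct guesses is at most $1/2+o(1)$.*

*Proof.* Let $Y_d$ denote the blocks at depth $d$, and let $Y_{\ge d}=(Y_d,\dots,Y_L)$. Let $\mathcal M_d(Y_{\ge d})$ be the output distribution obtained by generating $Y_{d-1},\dots,Y_0$ as in Algorithm 1 and running $\mathcal M$. Define
$$e_d=\mathbb E\ \mathsf h^2\big(\mathcal M_d(Y_{\ge d}),\ \mathcal M_d(Y_{\ge d}^{\oplus b})\big),$$
where $Y_{\ge d}$ is drawn by Algorithm 1 and $b$ is a uniform coordinate at depth $d$. Stability gives $e_0\le2\eta$. We now bound $e_{d+1}$ in terms of $e_d$. Write $Y=Y_{\ge d+1}$.

(Part 1) *Derivatives in the biases.* For $p\in[1/4,3/4]^{\lambda^dB}$, let $Y_d\sim p$ have independent bits with means $p$, and put
$$F_Y(p)=\sqrt{\mathbb E_{Y_d\sim p}\,\mathcal M_d(Y_d,Y)}.$$
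Each entry of this vector is either identically zero or positive and smooth.

Let $\nu_0,\nu_1$ be the output distributions with bit $b$ of $Y_d$ fixed to $0$ and to $1$. Entrywise, $F_Y^2\ge(\nu_0+\nu_1)/4\ge(\sqrt{\nu_0}+\sqrt{\nu_1})^2/8$. Hence, on the nonzero entries,
$$(\partial_bF_Y)^2=\frac{(\nu_1-\nu_0)^2}{4F_Y^2}\le2(\sqrt{\nu_1}-\sqrt{\nu_0})^2.$$
By convexity of $\mathsf h^2$,
$$\|\partial_bF_Y(p)\|_2^2\le2\,\mathbb E_{Y_d\sim p}\,\mathsf h^2\big(\mathcal M_d(Y_d,Y),\mathcal M_d(Y_d^{\oplus b},Y)\big)\le4. \tag{3.1}$$

(Part 2) *Derivatives in the phases.* Fix $Y$ and the selections at depth $d+1$. The biases in Algorithm 1 are then a continuous, piecewise affine function $p(t)$ of the $\lambda^{d+1}r$ phases. Put $\Psi_Y=F_Y(p(t))$.

We bound the Euclidean Lipschitz constant of $p(t)$. For one block, consider the incidence matrix between cells and selected coordinates. The Gram matrix of its $r$ columns has diagonal $Q+1$. If the selection is good, the off-diagonal entries in each row sum to at most $Q/8$. The squared operator norm of the incidence matrix is therefore at most $2Q$ for a good selection, and at most $2Qr$ always.

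Step 2 of Algorithm 1 multiplies squared norms by $Q^{-2}$, and the repetition in step 3 multiplies them by $Q^3$. Clipping and $\operatorname{dist}(\cdot,2\mathbb Z)$ are $1$-Lipschitz. So the Jacobian satisfies $\|Dp\|_{\rm op}^2\le2Q^2$ if all selections are good, and $\|Dp\|_{\rm op}^2\le2Q^2r$ always. For almost every $t$, the chain rule gives
$$\sum_g\|\partial_{t_g}\Psi_Y\|_2^2\le\|Dp\|_{\rm op}^2\sum_b\|\partial_bF_Y\|_2^2 .$$

The right sum has $B/(\lambda r)=4Q^5$ times as many terms as the left one. Let $\mathcal E$ be the mean of $\|\partial_{t_g}\Psi_Y\|_2^2$ over $Y$, the blurs, and a uniform group $g$ at depth $d+1$. By (3.1) and Lemma 3.1,
$$\mathcal E\le4Q^5\big(4Q^2e_d+8Q^2r\Pr[\text{some selection is bad}]\big)\le16Q^7e_d+1/r. \tag{3.2}$$

(Part 3) *Flipping a bit.* Let $b$ be a uniform coordinate at depth $d+1$, let $g$ be its group, and let $Y'=Y^{\oplus b}$. Use the same selections and phases for $Y$ and $Y'$. Write $\Psi_Y(a,t)$ to display the selected coordinate $a$ and the phase $t$ of group $g$. By convexity,
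$$e_{d+1}\le\mathbb E\,\|\Psi_Y(a,t)-\Psi_{Y'}(a,t)\|_2^2.$$
Join these two vectors in five steps:
$$\Psi_Y(a,t)\to\Psi_Y(a,0)=\Psi_Y(b,0)\to\Psi_Y(b,\tfrac12)\to\Psi_{Y'}(b,\tfrac12)\to\Psi_{Y'}(b,0)=\Psi_{Y'}(a,0)\to\Psi_{Y'}(a,t).$$

In the middle step the vectors $\theta$ are the same on both sides. We can then couple $Y_d,\dots,Y_0$ to be identical, so that the inputs of $\mathcal M$ differ only in bit $b$. This step has squared length at most $2\eta$.

Each other step moves one phase. By Cauchy–Schwarz, its squared length is at most $\frac12\int_0^{1/2}\|\partial_{t_g}\Psi\|_2^2\,dt_g$. Both $a$ and $b$ are uniform in $g$, so each of the first two steps contributes at most $\mathcal E/4$ in expectation.

Given the deeper blocks and their blurs, the bits at depth $d+1$ are independent with means in $[1/4,3/4]$. So the law of $(Y',b)$ is pointwise at most three times the law of $(Y,b)$. Each of the last two steps therefore contributes at most $3\mathcal E/4$.

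Combining the five steps with (3.2) and $1/r\le\eta$, we obtain
$$e_{d+1}\le5(2\mathcal E+2\eta)\le160Q^7e_d+20\eta.$$
By induction $e_d\le2Q^{8d}\eta$, so $e_L\le2Q^{-L}$. The leaf bits are independent and uniform, and $\mathrm{TV}\le\mathsf h$. A random leaf bit is thus guessed correctly with probability at most $\frac12+\frac12\sqrt{e_L}$. ∎

### 3.3 Near-Linear Bound on the Approximation Error

We next construct local queries whose answers reveal the leaves. For $x\in\mathbb R^B$ and $c\in[\lambda]$, define $\mathrm{Read}_c(x)\in\mathbb R^R$ by
$$\mathrm{Read}_c(x)_j=\frac1{Q^2\sqrt\lambda}\sum_{a,k}H_{ac}\big(x_{j,a,k}-\tfrac12\big).$$
This estimates the sketch of child $c$ from the block of its parent. It satisfies
$$\|\mathrm{Read}_c(x)-\mathrm{Read}_c(x')\|_1\le\frac{\|x-x'\|_1}{Q^2\sqrt\lambda}. \tag{3.3}$$

**Definition 3.3 (Certificate).** Let $v_0,\dots,v_L$ be the path from the root to a leaf $\ell$, where $v_d$ is child $c_d$ of $v_{d-1}$. Consider blocks $y_0,\dots,y_L\in\{0,1\}^B$ and, for each $d\ge1$, a blur of $y_d$ whose phases are multiples of $1/B$. Let $u_d$ be its sketch.

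Set $\hat y_0=y_0$. For $d\ge1$, let $\tilde u_d=\mathrm{Read}_{c_d}(\hat y_{d-1})$, and obtain $\hat y_d$ from $y_d$ by replacing the selected coordinate of each group $g$ with $[3s-1]_0^1$. Here $s=\tilde u_{d,g}$ if the other bits of $y_d$ in $g$ have even sum, and $s=1-\tilde u_{d,g}$ otherwise.

The blocks and blurs form a certificate for $\ell$ if every selection is good and $\|\tilde u_d-u_d\|_\infty\le1/40$ for every $d\ge1$.

In a certificate, the number $s$ used for a selected coordinate $b$ satisfies $|s-\theta_b|\le1/40$. The next lemma is the source of the gain at each level.

**Lemma 3.3 (Contraction).** *If two certificates for the same leaf satisfy $\|y_d-y'_d\|_1\le r$ for some $d\ge1$, then*
$$\|\hat y_d-\hat y'_d\|_1\le\lambda^{-1/2}\,\|\hat y_{d-1}-\hat y'_{d-1}\|_1.$$

*Proof.* Drop the index $d$. By (3.3), it suffices to prove $\|\hat y-\hat y'\|_1\le3\|\tilde u-\tilde u'\|_1$. Let $P,P'$ be the two selections, and let
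$$T=\{b:|\theta_b-\theta'_b|>1/4\}.$$
Every element of $T$ lies in $P\cup P'$ or has $y_b\ne y'_b$, so $|T|\le3r$.

At least $Q|T|/2$ buckets contain exactly one element of $T$. By goodness, each $b\in T$ has at most $Q/4$ buckets that contain another element of $P\cup P'$. So at least $Q|T|/4$ buckets contain one $b\in T$ and no other element of $T\cup P\cup P'$. In such a bucket $j$, the other coordinates of $\theta$ and $\theta'$ are equal bits. Hence $|u_j-u'_j|=|\theta_b-\theta'_b|>1/4$, and $|\tilde u_j-\tilde u'_j|\ge1/5$. It follows that
$$\sum_{\text{buckets }j}|\tilde u_j-\tilde u'_j|\ge Q|T|/20\ge|T|. \tag{3.4}$$

The vectors $\hat y,\hat y'$ can differ only on $T\cup P\cup P'$. The groups that meet $T$ therefore contribute at most $3|T|$ to $\|\hat y-\hat y'\|_1$. Now let $g$ be a group that misses $T$, with selected coordinates $b\in P$ and $b'\in P'$. There are two cases.

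- $b=b'$. The other bits of the group agree, so the group contributes at most $3|\tilde u_g-\tilde u'_g|$.
- $b\ne b'$. Then $\theta'_b=\hat y'_b$ is a bit, and $|s-\theta'_b|\le1/40+1/4<1/3$. Hence $\hat y_b=\hat y'_b$. The same holds at $b'$, so the group contributes nothing.

Adding these contributions and using (3.4) completes the proof. ∎

**Lemma 3.4.** *Except with negligible probability, the blocks that Algorithm 1 places on every root-to-leaf path are the blocks of a certificate.*

*Proof.* Use the blurs drawn by the algorithm, with phases rounded down to multiples of $1/B$. Rounding changes each sketch entry by at most $r/B$. Each of the following three events fails with negligible probability.

First, all selections are good, by Lemma 3.1.

Second, no clipping occurs in step 3. The entries $u^1_j,\dots,u^\lambda_j$ are independent, identically distributed, and lie in $[0,1]$. The rows of $H$ sum to $\sqrt\lambda$, so $Qz_{j,a}$ has mean in $[0,1]$. Hoeffding's inequality gives $\Pr[|z_{j,a}|>1/4]\le2e^{-2(Q/4-1)^2}$.

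Third, every inner block $y$ satisfies $|\mathrm{Read}_c(y)_j-u^c_j|\le1/80$ for all $c,j$. Indeed, condition on sketches that cause no clipping. Then $\mathrm{Read}_c(y)_j$ has mean $u^c_j$, because $H^\top H=\lambda I$. Its summands are independent, and their squared ranges add up to $1/Q$. Hoeffding's inequality applies again.

Finally, $\hat y_{d-1}$ differs from $y_{d-1}$ in at most one coordinate of each row. So on these three events,
$$\|\tilde u_d-u_d\|_\infty\le\frac1{80}+\frac rB+\frac1{Q^2\sqrt\lambda}\le\frac1{40}.\qquad∎$$

Let $W$ be the $B\times B$ Walsh–Hadamard matrix, and let $A=r/(2Q\sqrt B)$. Note that $A\le\sqrt r$. For a certificate $\omega$ and $i\in[B]$, define
$$\phi_i(\omega)=\sum_bW_{ib}\big(\hat y_{L,b}-\tfrac12\big),\qquad \mathrm{val}_i(\omega)=\Big\lfloor\big[A\phi_i(\omega)+r/2\big]_0^r\Big\rfloor .$$
There is one query for each leaf $\ell$ and each $i\in[B]$:
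$$f_{\ell,i}(x)=\min_{\omega\text{ a certificate for }\ell}\Big\{\mathrm{val}_i(\omega)+\sum_{d=0}^L\|x_{v_d}-y_d\|_1\Big\}. \tag{3.5}$$
Here $x_v$ is the block of the database $x$ at node $v$. This is McShane's Lipschitz extension formula. Each $f_{\ell,i}$ is $(L+1)B$-local, and it takes integer values on bit strings.

**Lemma 3.5.** *No $\eta$-stable algorithm answers the queries (3.5) with error $r/(100Q)$.*

*Proof.* We first show that $f_{\ell,i}(x)=\mathrm{val}_i(\omega)$ whenever the blocks of $x$ on the path to $\ell$ are those of a certificate $\omega$. Let $\omega'$ be another certificate, and let $D=\sum_d\|y_d-y'_d\|_1$, which is an integer. We need $\mathrm{val}_i(\omega)\le\mathrm{val}_i(\omega')+D$.

This is clear if $D\ge r$. Otherwise Lemma 3.3 applies at every level and gives
$$\|\hat y_L-\hat y'_L\|_1\le\lambda^{-L/2}D=D/\sqrt r.$$
So $A|\phi_i(\omega)-\phi_i(\omega')|\le D$. Clipping and flooring preserve this integer bound.

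Now draw $x$ by Algorithm 1. For a leaf with block $y$, put $\phi^*=W(y-\frac12\mathbf 1)$. By Hoeffding's inequality, $\|\phi^*\|_\infty\le Q\sqrt B$ at every leaf, except with negligible probability. Assume this event and that of Lemma 3.4. Assume also that the answers $a_i$ for each leaf have error at most $\alpha=r/(100Q)$.

Put $\tilde\phi_i=(a_i-r/2)/A$. This is within $(\alpha+1)/A$ of $\phi_i(\omega)$ clipped to $\pm Q\sqrt B$, and the clipping only moves $\phi_i(\omega)$ closer to $\phi^*_i$. Also $\|\hat y_L-y\|_2\le\sqrt r$. Since $W/\sqrt B$ is orthogonal, the vector $\tilde y=\frac12\mathbf 1+W^\top\tilde\phi/B$ satisfies
$$\|\tilde y-y\|_2\le\frac{\alpha+1}A+\sqrt r\le\frac{\sqrt B}{20}.$$
Rounding $\tilde y$ therefore recovers all but $B/100$ bits of $y$.

An algorithm with error $\alpha$, followed by this decoding, guesses an expected fraction of at least $0.99\cdot\frac23-o(1)>0.65$ of the leaf bits. By Lemma 3.2 it is not $\eta$-stable. ∎

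We can now state the barrier in its general form.

**Theorem 3.6.** *Let $n$ be sufficiently large, $0<\epsilon\le1$ and $\delta\le\epsilon/\zeta(n)$. There are at most $n^2$ queries on at most $n^2$ coordinates, all $n$-local, that no $(\epsilon,\delta)$-DP algorithm answers with error $n/(\epsilon\zeta(n))$.*

*Proof.* Choose the largest $L$ with $rQ^{20L}\le n$, and set
$$J=36/\eta^2,\qquad \mu=\lfloor1/\epsilon\rfloor/(2J). \tag{3.6}$$
Then $L=\Theta(\sqrt{\log n})$, and both $n/r$ and $J$ are $2^{O(L\log L)}$. For large enough $C$ it follows that
$$\frac{e\delta}\epsilon\le\frac\eta2,\qquad \frac n{\epsilon\zeta(n)}\le\mu\Big(\frac r{100Q}-1\Big). \tag{3.7}$$

Let the input consist of $J$ databases $w^1,\dots,w^J$, and use the queries $\mu f_{\ell,i}(w^j/\mu)$. There are $JrB\le n^2$ queries on at most $2JrB\le n^2$ coordinates, and each is $n$-local.

Run a private algorithm on $w^j=\mu x^j$, where the $x^j$ are bit strings. Flipping one bit of each $x^j$ moves the input by at most $\lfloor1/\epsilon\rfloor$. Group privacy then gives parameters $(1,e\delta/\epsilon)$. If the algorithm had the stated error, then (3.7) and Lemma 2.1 would give an $\eta$-stable algorithm with error $r/(100Q)$. This contradicts Lemma 3.5. ∎

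## 4 General Graph with a Budget

**Definition 4.1 (Budgeted distance).** Let $G=(V,E)$ be a public simple undirected graph with public tolls $\tau\in\mathbb Z_{\ge0}^E$ and a public budget $\beta$. For private weights $w\in\mathbb R^E_{\ge0}$, define
$$d^\beta_w(u,v)=\min\{w(P):P\text{ is a path from }u\text{ to }v\text{ with }\tau(P)\le\beta\}.$$
The task is to release these values for all pairs. Pairs with no feasible path are publicly known and are ignored.

### 4.1 Embedding the Queries

Take $L,J,\mu$ as in the proof of Theorem 3.6. The $J$ databases live on a forest with $N=Jr$ leaves. Number these leaves from left to right, and let $f_{\ell,i}$ denote query (3.5) on the tree containing leaf $\ell$.

**Lemma 4.1.** *There is a graph on at most $n$ vertices, with tolls, a budget, and vertices $s_\ell,t_i$, that has the following property. Every assignment $x$ of bits to the forest defines weights $w(x)$ such that*
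$$d^\beta_{w(x)}(s_\ell,t_i)=c_{\ell,i}+\mu f_{\ell,i}(x),$$
*where the $c_{\ell,i}$ are public. Flipping one bit of $x$ changes $w(x)$ by $2\mu$ in $\ell_1$ norm.*

*Proof.* (Part 1) *One equation for certificates.* Consider a circuit whose inputs are the digits $c_1,\dots,c_L$ of a leaf, an index $i$, a candidate certificate $\omega$, and an integer $\mathrm{val}\ge0$. It checks that $\omega$ is a certificate and that $\mathrm{val}=\mathrm{val}_i(\omega)$.

Encode selections by indicator vectors. Goodness can be checked from the number of selected coordinates in each bucket. Each level of Definition 3.3 then takes $O(QB)$ arithmetic operations on dyadic numbers of $O(L^2)$ bits, and so does the computation of $\mathrm{val}_i$. An entry of $H$ or $W$ takes $O(\log B)$ gates. Hence $BL^{O(1)}$ NAND gates suffice.

A gate $c=\mathrm{NAND}(a,b)$ is equivalent to $a+b+2c+s=3$ for some new bit $s$. Add equations that fix the output to $1$ and fix the bits describing $\ell$ and $i$. Every left side lies in $[0,5]$. Multiplying the equations by distinct powers of $8$ and adding them gives one equivalent equation in binary variables:
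$$\sum_q\kappa_qz_q=K_\ell+K'_i. \tag{4.1}$$
All coefficients are nonnegative integers, and the left side does not depend on $\ell$ or $i$. Let $K=\sum_q\kappa_q$. Certificates exist by Lemma 3.4, so (4.1) is solvable and $K_\ell+K'_i\le K$. Call the bits of $y_0,\dots,y_L$ *data variables*, and the others *work variables*.

(Part 2) *The graph.* A *chain* for $k$ variables has vertices $\xi_0,\dots,\xi_{2k}$. Its $q$-th variable has two options. Option 0 is the edge $\xi_{2q-2}\xi_{2q}$, and option 1 is the path $\xi_{2q-2}\xi_{2q-1}\xi_{2q}$.

Take hubs $o_0,\dots,o_{L+1}$ and a prime $p$ with $8(N+B)<p\le16(N+B)$. For each depth $d$, take a copy of $\mathbb Z_p$ as vertices. Give the forest nodes $v$ at depth $d$ distinct integers $\sigma_v\in[N,2N)$. Node $v$ gets a chain for the $B$ bits of $y_d$, on the vertices $\xi_k=(k+1)\sigma_v$. It also gets the edges $o_d\xi_0$ and $\xi_{2B}o_{d+1}$.

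The edges of this chain have differences $\pm\sigma_v$ and $\pm2\sigma_v$ modulo $p$. Different nodes therefore share no edge, and the graph is simple.

A chain on fresh vertices, for the work variables, leads from $o_{L+1}$ to a vertex $o$. Attach pendant vertices $s_1,\dots,s_N$ to $o_0$, and $t_1,\dots,t_B$ to $o$. The number of vertices is $(N+B)L^{O(1)}\le rQ^{20L}\le n$.

(Part 3) *The costs.* Let $U=r+(L+1)B+1$, which exceeds every value of $f_{\ell,i}$ on bit strings. Let $\Gamma$ be an integer larger than $(2B+2)(L+1)+U(K+1)$. Let $[a_v,b_v]$ be the interval of leaves below $v$. The following costs are added together, and the cost of an option is placed on its first edge.

- Every edge belonging to $v$ has toll $\Gamma^{a_v}$ and weight $\mu\Gamma^{N+1-b_v}$. Both are doubled on option-0 edges, so the two options cost the same.
- For each variable $z_q$, option 1 has toll $\kappa_q$ and option 0 has weight $\mu U\kappa_q$.
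- For the bit of $\mathrm{val}$ of value $2^k$, option 1 has weight $\mu2^k$.
- For data variable $b$ in the chain of $v$, the option that disagrees with $x_{v,b}$ has weight $\mu$.

Only the last item depends on $x$, and a bit flip changes two edges by $\mu$ each. Summing over the $L+1$ nodes $v$ with $\ell\in[a_v,b_v]$, define
$$T_\ell=(2B+2)\sum_v\Gamma^{a_v},\qquad D_\ell=(2B+2)\sum_v\Gamma^{N+1-b_v}.$$
The pendant edges at $s_\ell$ and $t_i$ have weight $0$. Their tolls are $\Gamma^{N+1}-T_\ell-K_\ell$ and $K-K'_i$. The budget is $\beta=\Gamma^{N+1}+K$.

(Part 4) *The distances.* A path from $s_\ell$ to $t_i$ may spend toll $T_\ell+K_\ell+K'_i<\Gamma^{\ell+1}$ between $o_0$ and $o$. So it uses no edge of a node with $a_v>\ell$.

Following a solution of (4.1) through the chains on the root-to-leaf path of $\ell$ gives a feasible path of weight at most $\mu(D_\ell+UK+U)<\mu\Gamma^{N+2-\ell}$. So an optimal path uses no edge of a node with $b_v<\ell$.

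The remaining chains are those on the root-to-leaf path of $\ell$ and the work chain, connected in series. A path through them is an assignment $z$. It is feasible exactly when $\kappa\cdot z\le K_\ell+K'_i$, and its weight is
$$\mu\Big(D_\ell+U(K-\kappa\cdot z)+\mathrm{val}+\sum_d\|x_{v_d}-y_d\|_1\Big).$$
By the choice of $U$, an optimal assignment satisfies (4.1). The minimum of the last two terms over such assignments is $f_{\ell,i}(x)$. ∎

### 4.2 Error Bound

**Theorem 4.2.** *Let $n$ be sufficiently large, $0<\epsilon\le1$ and $\delta\le\epsilon/\zeta(n)$. There is an $n$-vertex graph with tolls and a budget on which no $(\epsilon,\delta)$-DP algorithm releases all budgeted distances with error $n/(\epsilon\zeta(n))$. On every $n$-vertex graph, an $(\epsilon,0)$-DP algorithm achieves error $O(n\log n/\epsilon)$.*

*Proof.* Pad the graph of Lemma 4.1 with pendant vertices. Flipping one bit in each of the $J$ databases moves $w(x)$ by at most $2\mu J=\lfloor1/\epsilon\rfloor$. Given an algorithm with the stated error, subtract $c_{\ell,i}$ from its answers and divide by $\mu$. Group privacy, (3.7) and Lemma 2.1 then contradict Lemma 3.5.

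The upper bound is Sealfon's argument. Add Laplace noise of scale $1/\epsilon$ to each edge, and minimize the noisy weight over feasible simple paths. With probability at least $2/3$, every edge changes by $O(\log n/\epsilon)$. ∎

**Comments.** The tolls and the public parts of the weights are large, with $O(n^2)$ bits, and the proof uses this freedom. Both bounds concern information and not running time; budgeted distances are NP-hard to compute exactly even without privacy.

## 5 Graph with Small Feedback Vertex Set

A feedback vertex set is a vertex set that meets every cycle. If there is one of size $k$, Fan, Li and Li (2022) release ordinary distances with error $\tilde O(k)$. Their decomposition into a forest and a few extra vertices also works under a budget.

**Lemma 5.1 (Sealfon, 2016).** *On an $n$-vertex tree, an $(\epsilon,0)$-DP algorithm releases all distances within $O(\log^{2.5}n/\epsilon)$ with probability at least $9/10$.*

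**Theorem 5.2.** *On $n$-vertex graphs with feedback vertex set number at most $k$, budgeted distances can be released under $(\epsilon,0)$-DP with error $O((k+1)\log^{2.5}n/\epsilon)$. For sufficiently large $k\le n$, $0<\epsilon\le1$ and $\delta\le\epsilon/\zeta(k)$, no $(\epsilon,\delta)$-DP algorithm has error $k/(\epsilon\zeta(k))$ on all such graphs.*

*Proof.* Let $S$ be a feedback vertex set of size at most $k$. Complete the forest $G\setminus S$ to a tree with edges of weight zero, and apply Lemma 5.1 with parameter $\epsilon/2$. Add Laplace noise of scale $2/\epsilon$ to the edges that meet $S$. By composition, this is $(\epsilon,0)$-DP.

A simple path consists of at most $2k$ edges meeting $S$ and at most $k+1$ forest paths. We thus obtain simultaneous estimates of the weights of all simple paths, with the stated error. Minimize these estimates over the feasible paths.

For the lower bound, take the $k$-vertex graph of Theorem 4.2 and attach $n-k$ pendant vertices. ∎

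## 6 Graph with Changing Weights

Finally we remove the budget and let the weights change over time. The input is a sequence $w_1,\dots,w_T$ of weight vectors. Two sequences are neighboring if their increments $w_t-w_{t-1}$, with $w_0=0$, differ by at most $1$ in total $\ell_1$ norm. We release the ordinary distance of one fixed pair in every round.

A private counter on each edge (Dwork et al., 2010; Chan et al., 2011) gives error $O(n\,\mathrm{polylog}(nT)/\epsilon)$. For pure DP, a nearly matching bound follows from packing and the standard local decoding of Reed–Muller codes (see Yekhanin, 2012).

**Theorem 6.1.** *Let $n$ be sufficiently large and $0<\epsilon\le1$. On the complete $n$-vertex graph, for some $T\le n$, no $(\epsilon,0)$-DP algorithm releases one distance in all rounds with error $n/(\epsilon\zeta(n))$.*

*Proof.* Let $k$ be the largest integer with $5\cdot2^{k^2}\le n$, and put $q=2^k$ and $M=q^k$. Choose $S\subset\mathbb F_q$ of size $\lfloor(q-2)/k\rfloor+1$, and let $T=|S|^k\ge M/(2k)^k$.

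Every message $z\in\{0,1\}^{S^k}$ extends to a polynomial of total degree at most $q-2$ on $\mathbb F_q^k$. Such a polynomial sums to zero on every line. Apply to its values an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends $1$ to $1$. This gives a bit $x_a$ at each point $a$. For $p\in S^k$, the $K=(M-1)/(q-1)$ lines through $p$ are disjoint once $p$ is removed, and the bits on each of them then have parity $z_p$.

Use hubs $o_0,\dots,o_K$, and four vertices $a^{\rm in}_s,a^{\rm out}_s$ with $s\in\{0,1\}$ for each point $a$. Let $\mu=\lfloor T/(2\epsilon)\rfloor/(4M)$. In every round, the edge $a^{\rm in}_sa^{\rm out}_{s'}$ carries an extra weight $\mu$ if $s\oplus s'\ne x_a$. All other weights are public.

There is one round for each $p\in S^k$. If the $j$-th line through $p$ has other points $a_1,\dots,a_{q-1}$, activate the following edges:

- the edge from $o_{j-1}$ to $(a_1)^{\rm in}_0$;
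- the four in–out edges of each $a_i$;
- the edges from $(a_i)^{\rm out}_s$ to $(a_{i+1})^{\rm in}_s$;
- the edges from $(a_{q-1})^{\rm out}_s$ to $o_j$, with extra weight $\mu s$.

Active edges get a common base weight larger than $\mu K$. Inactive edges get prohibitively large weights. A shortest path from $o_0$ to $o_K$ then always moves forward through the active layers. It pays nothing extra on a line of parity $0$, and exactly $\mu$ on a line of parity $1$. So the distance is a public constant plus $\mu Kz_p$.

Error below $\mu K/2$ therefore recovers $z$. Any two of our inputs are at distance at most $4\mu M=\lfloor T/(2\epsilon)\rfloor$. By group privacy, on a single input each of the $2^T$ messages would be decoded with probability at least $\frac23e^{-T/2}$, which is impossible. Finally, $\mu K/2\ge T/(32q\epsilon)>n/(\epsilon\zeta(n))$. ∎

## 7 Conclusion

Local queries can require nearly linear error under approximate DP. Sublinear error for distances thus depends on the structure of shortest paths, and one public budget is enough to remove that structure. The optimal error for budgeted distances is $n^{1\pm o(1)}/\epsilon$, so noise on the edges is essentially the best possible mechanism.

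These results do not narrow the gap between $n^{1/4}$ and $n^{1/3}$ for ordinary distances with fixed weights. We also leave open whether Theorem 4.2 holds with polynomially bounded tolls, and whether Theorem 6.1 extends to approximate DP.

## References

- G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. *ICALP*, 2024.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- J. Y. Chen, B. Ghazi, R. Kumar, P. Manurangsi, S. Narayanan, J. Nelson, and Y. Xu. Differentially private all-pairs shortest path distances: Improved algorithms and lower bounds. *SODA*, 2023.
- A. De. Lower bounds in differential privacy. *TCC*, 2012.
- I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
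- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.
- C. Fan, P. Li, and X. Li. Breaking the linear error barrier in differentially private graph distance release. arXiv:2204.14247, 2022.
- C. Fan, J. Liu, and Z. Zou. A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 1992.
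- S. P. Kasiviswanathan, M. Rudelson, and A. Smith. The power of linear reconstruction attacks. *SODA*, 2013.
- S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.
- A. Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.
- M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.
- D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 1996.
- A. Tofighi Mohammadi and J. B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.
- S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 2012.
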